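# The Price of Poor Man's Privacy: Training That Reveals Only the Final Model

Claude

*Autonomous unpublished manuscript*

## Abstract

When several nodes train a model together, their messages can reveal much more than the model does. Berthier called *poor man's privacy* the requirement that they do not. She observed that adding and subtracting noise achieves it for a sum, and proposed to extend such light methods to iterative training. We show that no light extension exists, and we determine the cost.

For well-conditioned convex problems in fixed dimension $d$, privacy up to total variation $\delta$ costs $\tilde\Theta(\delta^{-(d-1)})$ bits of communication. In high dimension, a small constant $\delta$ already costs $2^{\Omega(d)}$ bits. Every protocol with polynomial communication leaks $\Omega(d/\log d)$ bits beyond the model, which is almost as much as gradient descent. For least-squares and logistic losses, a node cannot do substantially better than uploading, in masked form, its covariance matrix or its whole dataset. The lower bounds allow any number of rounds, any correlated noise, and a trusted server.

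**Keywords:** federated learning, information-theoretic privacy, convex optimization, communication complexity.

## Introduction

Federated learning is attractive for two reasons. The data stay with their owners, and the communication depends on the size of the model rather than on the size of the data. Yet every participant sees the intermediate models, and these depend on the data of the others. An organization may agree to share the final model without agreeing to disclose anything else.

In [6, Section 5.4], Berthier turned this wish into a notion of privacy. General secure computation achieves it, but at a high cost. For a single sum there is a much cheaper solution, in which the nodes mask their values with noise that cancels. She left open its extension to arbitrary topologies and to iterative algorithms. The hope is natural, because a gradient method is only a short sequence of sums.

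We prove that this hope fails as soon as the model has two parameters. Iterative methods save communication by telling each node where to look next. We show that the network cannot give such a hint privately until the node has described a large part of its loss function. The conclusion applies to every protocol, whether or not it resembles gradient descent. We also give a protocol that attains the optimal exponent in $\delta$ on every 2-connected network.

We first review earlier work and fix the definitions. We then reduce an interactive protocol to a single bounded function. This reduction is applied to general convex losses, and then to two standard learning problems. Sections whose title carries a * contain the new results. The longer proofs are in the appendix.

## 1 Motivation: Leakage During Training

Individual gradients can expose training examples [23]. Secure aggregation [7] hides them, but still reveals their sum at each step. Analyses of privacy amplification by iteration [12, 3] go further and assume that the iterates themselves are hidden. We ask what it costs to hide the trajectory from the nodes that compute it.

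There are two established approaches:

- *sharing the data*: the nodes secret-share their data, or a sufficient statistic, and train with general multi-party computation [5];
- *computational assumptions*: cryptography can preserve the communication of a non-private protocol, at the price of heavy local computation [18].

We consider information-theoretic guarantees, which are the kind that noise addition provides. The question is whether interaction can improve on the first approach. Without privacy it certainly does, and the complexity of distributed convex optimization has been studied from [22] to recent work such as [20]. The cost of differentially private selection through federated interfaces is studied in [4], under a different privacy requirement.

Privacy is known to increase communication for some discrete functions. Kushilevitz [16] proved exponential gaps for perfect two-party privacy. His characterization of private functions was extended to statistical privacy in [17]. Trade-offs for auctions appear in [1], and three-party lower bounds in [9].

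The closest analogue of our results is single-server private information retrieval, where the server must send its whole database [8]. That argument relies on the answer not revealing which entry was needed. In convex optimization, the answer does reveal the only point where a node's gradient matters. Any obstruction must therefore come from the search for that point. We know of no earlier lower bound of this kind for convex learning.

## 2 Poor Man's Privacy

Throughout, $c>0$ and $K$ denote small and large absolute constants, which may change between occurrences.

### 2.1 Definition

There are $n\ge2$ nodes, and node $i$ holds a loss $f_i:\mathbb R^d\to\mathbb R$. They want to compute

$$\theta^*=\operatorname*{argmin}_\theta F(\theta),\qquad F=\sum_{i=1}^n f_i .$$

**Definition 2.1** (Admissible profile). *The profile $(f_1,\dots,f_n)$ is admissible with radius $R$ if each $f_i$ is convex and $C^2$, if $I\preceq\nabla^2F\preceq10I$ everywhere, and if $\sum_i\|\nabla f_i(0)\|\le R$.*

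Then $\|\theta^*\|\le R$. The rescaling $f\mapsto s^2f(\cdot/s)$ multiplies $R$ by $s$, so only the accuracy relative to $R$ matters.

In a *protocol*, the nodes exchange a bounded number of bits over private channels. They have unlimited computing power. They may start with arbitrarily correlated randomness, independent of the losses. When a node speaks, and to whom, is determined by its randomness and its past communication, so that silence carries no information.

The *view* $V_i$ of node $i$ consists of its randomness and of the bits it sends and receives. The protocol is *$\alpha$-accurate* if, on every admissible profile, each node outputs a point within $\alpha$ of $\theta^*$ with probability at least $0.99$. We say *accurate* when $\alpha\le10^{-5}R$. The *upload* $C$ is the largest number of bits that node 1 may send.

**Definition 2.2** (Poor man's privacy). *A protocol is $\delta$-private if, for every node $i$ and any two admissible profiles with the same $f_i$ and the same $\theta^*$, the two laws of $V_i$ are at total variation distance at most $\delta$.*

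We compare with $\theta^*$ rather than with the protocol's own output, as in [11]. Otherwise, any protocol could be made private by writing its transcript into the low-order digits of the model. If the views can be simulated from a rounded or perturbed version of $\theta^*$, then they can be simulated from $\theta^*$, so our lower bounds cover that case too.

The lower bounds only use privacy towards node 1. All the other nodes may therefore be replaced by one trusted server.

### 2.2 Privacy Techniques

We will use the following classical result.

**Theorem 2.1** (Private evaluation of circuits [5]). *Let $n\ge3$ nodes form a 2-connected network. A Boolean circuit of size $s$ can be evaluated on their inputs with $s\cdot\mathrm{poly}(n)$ bits of communication, so that the view of each node can be sampled exactly from its own input and the output.*

The result of [5] concerns complete networks. A missing channel is emulated by sending a uniform pad along one path, and the padded message along an internally disjoint path.

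There are two natural baselines.

**Gradient descent.** With one secure sum per step, it takes $O(\log(R/\alpha))$ steps. On a ring, each node sends and receives $\tilde O(d)$ bits, whatever the size of its dataset. The iterates are revealed.

**Uploading the data.** On a complete network with $n\ge4$, node 1 can send additive shares of its rounded data to two other nodes. Nodes $2,\dots,n$ then use Theorem 2.1 to compute a hidden point within $\delta\alpha/(4d)$ of $\theta^*$. They reveal only its rounding to a grid of mesh $\alpha/\sqrt d$ with a public uniform shift. This equals the rounding of $\theta^*$ except with probability $\delta/4$, so the protocol is $\delta$-private.

**A simple example.** In dimension one there is a better method. The sign of $F'(t)$ is the sign of $t-\theta^*$. A bisection that reveals only these signs therefore reveals only a function of $\theta^*$. This is the idea behind the private median protocol of [2].

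## 3 Removing Interaction*

Call node 1 Alice, with input $a$. Call the rest of the network Bob, with input $b$. Let $\tau_a(b,b')$ be the total variation distance between Alice's views on $(a,b)$ and on $(a,b')$.

Privacy makes $\tau_a(b,b')$ small when the two minimizers coincide. Accuracy makes it large when they are more than $2\alpha$ apart:

$$\tau_a(b,b')\ge1-\mathrm{err}(a,b)-\mathrm{err}(a,b'),\tag{1}$$

where $\mathrm{err}$ is the probability that Alice's output misses the minimizer by more than $\alpha$.

The next lemma captures both facts in one bounded function of Bob's input. Its constants do not depend on the number of rounds or on how much Bob sends.

**Lemma 3.1** (Bounded summary of a view). *Fix a protocol with upload $C$ and a distribution $\beta$ on Bob's inputs. Run the protocol on $a$ and an input drawn from $\beta$. There is a random function $\psi$ from Bob's inputs to $[0,1]$ such that, for every $a$:*

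1. *for all $b,b'$ outside a $\beta$-null set, $\ \mathbb E_a|\psi(b)-\psi(b')|\le\frac12\tau_a(b,b')$;*
2. *$\iint\mathbb E_a|\psi(b)-\psi(b')|\,d\beta\,d\beta\ \ge\ \frac12\iint\tau_a(b,b')\,d\beta\,d\beta-\frac14$;*
3. *the law of $\psi$ is at most $2^C$ times a probability measure that does not depend on $a$.*

Stopping a transcript when it first becomes informative is an idea from [16, 17]. Here we stop separately for each possible input of Bob. To avoid jumps, we reveal his messages through Gaussian noise, as in stochastic localization [10].

*Proof.* Condition on Alice's randomness. After padding, the transcript is $(m_0,s_1,m_1,\dots,s_C,m_C)$, where the $s_j$ are Alice's bits and Bob's messages $m_j$ lie in a finite set. A prefix $\pi$ has probability

$$\mathbf 1\{a\text{ produces the bits of }\pi\}\;q_\pi(b),$$

where $q_\pi(b)$ is the probability that Bob sends the messages of $\pi$ when he is fed its bits. Put $\bar q_\pi=\int q_\pi\,d\beta$. By Fubini's theorem, for all $b$ outside a null set, it holds almost surely that $\bar q_\pi=0$ implies $q_\pi(b)=0$.

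Replace each message $m$ by the process $Y_s=s\,e_m+Z_s$, $s\ge0$. Here $Z$ is a fresh Brownian motion with one coordinate per possible message. The whole path determines $m$. Reparametrize and concatenate these time intervals into $[0,T]$.

Consider the likelihood ratio of the observations up to time $u$, under $b$ against the mixture $\beta$. While the message following $\pi$ is being revealed, it equals

$$\phi_u(b)=\frac{\sum_mq_{\pi m}(b)\,e^{Y_s(m)}}{\sum_m\bar q_{\pi m}\,e^{Y_s(m)}} .$$

This expression starts at $q_\pi(b)/\bar q_\pi$ and tends to $q_{\pi m}(b)/\bar q_{\pi m}$ for the true message $m$. Alice's bits leave it unchanged. Under the mixture, $\phi_u(b)$ is thus a continuous martingale on $[0,T]$ starting at 1. Moreover $\int\phi_u\,d\beta=1$ at all times. Define

$$\sigma_b=\inf\{u:\phi_u(b)=4\},\qquad\psi(b)=\tfrac14\phi_{\sigma_b\wedge T}(b).$$

Fix $b,b'$ and let $\sigma=\sigma_b\wedge\sigma_{b'}\wedge T$. At time $\sigma$, either both values of $\psi$ are known, or one of them is known to be 1. So we already know which of the two is the larger. Optional stopping gives

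$$4\,\mathbb E_a|\psi(b)-\psi(b')|=\mathbb E_a|\phi_\sigma(b)-\phi_\sigma(b')|.\tag{2}$$

The right side is at most $\mathbb E_a|\phi_T(b)-\phi_T(b')|=2\tau_a(b,b')$. This proves the first claim.

The right side of (2) also equals $2-2\,\mathbb E_a\min(\phi_\sigma(b),\phi_\sigma(b'))$. The minimum is at most

$$\phi_{\sigma_b}(b')\mathbf 1\{\sigma_b\le T\}+\phi_{\sigma_{b'}}(b)\mathbf 1\{\sigma_{b'}\le T\}+\min(\phi_T(b),\phi_T(b')).$$

Integrating the first term over $b'$ and taking expectations gives $\mathbb P(\sigma_b\le T)\le1/4$. The second term is symmetric. The third has expectation $1-\tau_a(b,b')$. This proves the second claim.

Finally, the law of the transcript is at most $2^C$ times the probability distribution $2^{-C}\bar q_\pi$, in which Alice's bits are fair coins. The rule that builds $\psi$ from the view does not involve $a$. This proves the third claim. □

## 4 Smooth Strongly Convex Objectives*

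### 4.1 Lower Bound

**Theorem 4.1** (Cost of poor man's privacy). *There is an absolute $c>0$ such that, for all $d\ge2$ and $0<\delta\le c$, every accurate $\delta$-private protocol has upload*

$$C\ \ge\ \frac{(c/\delta)^{d-1}}{\log^2(1/\delta)} .$$

*This holds even if all nodes other than node 1 have isotropic quadratic losses.*

In particular, a small constant $\delta$ costs $2^{\Omega(d)}$ bits. Perfect privacy is impossible with bounded communication, already in the plane.

Here is the idea. We draw an expander with about $(c/\delta)^{d-1}$ edges in $\mathbb R^d$, and cut its edges into pieces of length about $\delta$. Bob holds a vertex of the resulting graph. Alice's loss encodes a random matching, in such a way that two matched vertices give exactly the same minimizer.

By accuracy, the function $\psi$ of Lemma 3.1 is far from constant, so it varies across many edges. By privacy, it hardly varies across the matched ones. It must therefore contain a lot of information about the matching.

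The obstruction is already present in the points at which a node is asked for gradients.

**Corollary 4.1** (Query points leak). *Suppose a trusted coordinator knows $f_2,\dots,f_n$, queries the value and gradient of $f_1$ at $Q$ points of finite precision, and announces an accurate model. Suppose the list of query points and the model are $\delta$-private towards node 1. Then, for $d\ge2$ and $0<\delta\le c$,*

$$Q\ge(c/\delta)^{d-1}/\log^3(1/\delta).$$

### 4.2 How Much Must Leak

One could accept a weaker guarantee, and only ask that few bits leak. This does not help much.

**Theorem 4.2** (Leakage against communication). *Let $4\le C\le2^d$. There is a distribution on admissible profiles under which every accurate protocol with upload at most $C$ satisfies*

$$I\big(f_2,\dots,f_n\,;\,V_1\ \big|\ f_1,\theta^*\big)\ \ge\ \frac{c\,d}{\log C}.$$

Gradient descent with secure sums leaks at most $\tilde O(d)$ bits, since a node sees no more than that. Up to logarithmic factors, its worst-case leakage is therefore optimal among protocols with polynomial communication.

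The theorem also rules out relaxations in the style of differential privacy. Suppose we replace total variation in Definition 2.2 by a Rényi divergence of any order in $[1,\infty]$, bounded by $\varepsilon$. The mutual information above is then at most $\varepsilon$, so $\varepsilon\ge cd/\log C$.

### 4.3 Algorithm

The exponent $d-1$ has a simple meaning. To decide on which side of a hyperplane $\theta^*$ lies, it is enough to know the gradients on that hyperplane. This extends the bisection of Section 2.2 to any dimension.

**Algorithm 1** Private bisection

1. Set $J=d\lceil\log_{3/2}(2\sqrt dR/\alpha)\rceil$ and start from the box $[-R,R]^d$.
2. While the longest side of the box, say side $j$, has length $\ell>\alpha/\sqrt d$:
   - Draw a public $t$ uniformly from the middle third of that side. Set $h=\delta\ell/(1500J)$.
   - In the hyperplane $\{\theta_j=t\}$, take a minimal $h$-net of the ball of radius $5\sqrt d\,\ell$ around the center of the box's section.
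   - Each node evaluates its gradient on the net, rounded with error at most $h/n$. Let $G(y)$ denote the sum over the nodes, which is never revealed.
   - Using Theorem 2.1, find the net point $\hat y$ that minimizes $\sum_{l\ne j}G_l(y)^2$, and reveal only whether $G_j(\hat y)>0$.
   - If so, keep the part of the box where $\theta_j\le t$. Otherwise keep the other part.
3. Return the center of the box.

**Theorem 4.3** (Matching protocol). *Let $n\ge3$ nodes form a 2-connected network, and let $\delta\le0.02$ and $\alpha\le R/2$. Algorithm 1 is $\alpha$-accurate and $\delta$-private. Its total communication is at most*

$$\left(\frac{Kd^{3/2}\log(dR/\alpha)}{\delta}\right)^{d-1}\mathrm{poly}\Big(n,d,\log\frac R{\alpha\delta}\Big).$$

In fixed dimension, accuracy costs only logarithmic factors, while privacy costs $\delta^{-(d-1)}$.

## 5 Least Squares and Logistic Regression*

The losses behind Theorem 4.1 are built for the purpose. We now show that the same phenomenon occurs for ordinary losses, once $\delta$ is polynomially small.

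### 5.1 A General Criterion

Set $r=100d$ and $R=2000r$. Write $B(\varrho)$ for the centered ball of radius $\varrho$. A *test path* is a random curve

$$y_t=\gamma_t+(1-t)\xi_0+t\xi_1,\qquad t\in[0,1].$$

Here $\gamma$ is a random $200r$-Lipschitz curve in $B(100r)$ with independent, identically distributed endpoints. The vectors $\xi_0,\xi_1$ are uniform on $B(r)$, independent of each other and of $\gamma$.

**Definition 5.1** (Separated family). *A family $\mathcal A$ of losses is $\rho$-separated if there is a test path such that, for all distinct $f,\tilde f\in\mathcal A$,*

$$\mathbb P\big[\ \|\nabla f(y_t)-\nabla\tilde f(y_t)\|\ge\rho\ \text{ for all }t\ \big]\ge0.99 .$$

**Theorem 5.1** (A private protocol identifies the loss). *Let $d\ge2$ and $0<\rho\le1$. Let $\mathcal A$ be a finite $\rho$-separated family of convex $C^2$ functions with $\operatorname{tr}\nabla^2f\le1$ everywhere and $\|\nabla f\|\le1$ on $B(200r)$. Consider a protocol that is accurate and $\delta$-private on the admissible profiles where $f_1\in\mathcal A$ and the other losses are quadratic. If $\delta\le c\rho/d^3$, then*

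$$C\ge\log_2|\mathcal A|-5 .$$

Up to five bits, the node must send enough to name its loss in the family. The proof shows that one non-constant function $\psi$ cannot respect privacy for two separated losses at once.

### 5.2 Two Consequences

**Corollary 5.1** (Least squares). *Let $d\ge2$ and $0<\delta\le c/d^5$. Every protocol that is accurate and $\delta$-private on the admissible quadratic profiles has*

$$C\ge\binom d2\log_2\Big\lfloor\frac c{d^5\delta}\Big\rfloor-5 .$$

Private ridge regression is commonly done by aggregating the full covariance matrices, as in [19]. The corollary shows that an information-theoretic protocol cannot avoid this cost.

**Corollary 5.2** (Logistic loss). *Let $m$ and $d$ be even, with $K\le m\le2^{cd}$ and $2^{-d}\le\delta\le(md^3)^{-2}$. Let node 1 hold the average logistic loss of $m$ examples of norm at most 1, and let the other losses be quadratic. Every protocol that is accurate and $\delta$-private on such admissible profiles, with $R=2000r$, has*

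$$C\ge c\,md\log(1/\delta).$$

Up to a constant factor, this is the size of the dataset written with precision $\delta$.

### 5.3 Comparison of Costs

Uploading the data as in Section 2.2 needs $O(\log(d/\delta))$ bits per number when $\alpha=10^{-5}R$. It therefore matches both corollaries. Table 1 summarizes the results.

| losses | without privacy | $\delta$-private |
|---|---|---|
| least squares, $\delta\le cd^{-10}$ | $\tilde O(d)$ | $\Theta(d^2\log(1/\delta))$ |
| logistic, as in Corollary 5.2 | $\tilde O(d)$ | $\Theta(md\log(1/\delta))$ |
| all admissible, $d$ fixed | $O(1)$ | $\tilde\Theta(\delta^{-(d-1)})$ |
| all admissible, $\delta$ a small constant | $\tilde O(d)$ | between $2^{\Omega(d)}$ and $d^{O(d)}$ |

Table 1: Upload of node 1 at accuracy $10^{-5}R$, on a complete network with a fixed number $n\ge4$ of nodes.

## Conclusion

Poor man's privacy is cheap for a sum and for a one-dimensional model. In higher dimension, it removes the savings that make iterative training attractive. In the worst case, a federated system must accept a large upload, rely on computational assumptions, or reveal more than its final model.

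Some questions remain open. In Theorem 4.1, node 1 carries a constant share of the total curvature, and we do not determine the cost when every node has a small share. In Corollary 5.2, the other nodes hold quadratic rather than logistic losses. Finally, we leave a gap between $2^{\Omega(d)}$ and $d^{O(d)}$ at constant $\delta$, and we have not tried to optimize the absolute constants.

## A Missing Proofs

In the lower bounds, Bob's input is the sum $g=f_2+\dots+f_n$, split equally between these nodes.

### A.1 The Hard Distribution

Fix $d\ge2$ and an integer $k\ge k_0$, where $k_0$ is a large absolute constant. Let $K_1=2\cdot10^4$ and

$$N=\big\lfloor(k/4K_1)^{d-1}\big\rfloor .$$

**Step 1: The graph.** Take a $D$-regular bipartite expander with $N$ vertices on each side, where $D$ is an absolute constant [14]. This means that every set $S$ of at most $N$ vertices has at least $c|S|$ outgoing edges. The graph is a union of $D$ perfect matchings. We call its vertices *hubs*, and embed it in the spirit of [15].

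Place the left hubs independently and uniformly in $\{0\}\times\mathbb B$, and the right hubs in $\{1\}\times\mathbb B$, where $\mathbb B$ is the unit ball of $\mathbb R^{d-1}$. Draw each edge as a segment, and subdivide it into a *path* of $k$ equal pieces. The resulting graph $\mathcal G$ has $DNk$ edges, each of length at most $3/k$. Let $z_v$ be the position of vertex $v$, and call its first coordinate its *height*.

Let $\beta$ choose a uniform path, and then a uniform vertex on it. Every real function $\psi$ on the vertices satisfies

$$\mathcal V(\psi):=\iint|\psi(b)-\psi(b')|\,d\beta\,d\beta\ \le\ \frac KN\sum_{uv\in\mathcal G}|\psi(u)-\psi(v)| .\tag{3}$$

Indeed, moving $b$ and $b'$ to the left hubs of their paths costs at most twice the average variation along a path. Expansion, applied to the level sets of $\psi$, bounds the average difference between two hubs by $K$ times the same quantity.

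**Step 2: Congestion.** Fix a path and one of its vertices $v$. Consider another path that shares no hub with it. Conditionally on one of its ends, its point at the height of $v$ is uniform on a $(d-1)$-ball of radius at least $1/2$. This point is within $K_1/k$ of $z_v$ with probability at most $(2K_1/k)^{d-1}$.

Within one perfect matching, these events are independent given $z_v$. The probability that at least $s=\lceil3\log_2k\rceil$ of them occur is at most

$$\big(N(2K_1/k)^{d-1}\big)^s\le2^{-(d-1)s}\le k^{-d-1}.$$

There are at most $2D^2k^d$ choices of path, vertex and matching. We can therefore fix a placement in which, for every $v$, only $O(\log k)$ paths pass within $K_1/k$ of $z_v$ at the height of $v$.

**Step 3: The losses.** Set $\lambda_v=2$ if $k$ times the height of $v$ is even, and $\lambda_v=4$ otherwise. Bob's loss at vertex $v$ is

$$g_v(\theta)=\tfrac{\lambda_v}2\|\theta-z_v\|^2-\tfrac12\|\theta\|^2 .$$

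For an edge $e=uv$ with $\lambda_u=2$ and $\lambda_v=4$, put $\theta_e=2z_v-z_u$ and $p_e=4(z_u-z_v)$. Then

$$\lambda_u(\theta_e-z_u)=\lambda_v(\theta_e-z_v)=-p_e .\tag{4}$$

With $\varrho=2000/k$, define the $C^2$ bump

$$W_e(\theta)=\langle p_e,\theta-\theta_e\rangle\big(1-\|\theta-\theta_e\|^2/\varrho^2\big)_+^3 .$$

Differentiating gives $\nabla W_e(\theta_e)=p_e$, together with

$$\|\nabla W_e\|\le7\|p_e\|\le84/k,\qquad\|\nabla^2W_e\|\le42\|p_e\|/\varrho\le1/2 .$$

Say that two edges *conflict* if the balls of radius $\varrho$ around their points $\theta_e$ intersect. Each $\theta_e$ is within $6/k$ of both ends of $e$. Hence adjacent edges conflict, and the upper ends of conflicting edges are within $4012/k$ of each other. In that case their heights differ by at most $4012$ steps, and the second path passes within $K_1/k$ of the first upper end, at its height. By Step 2, each edge conflicts with at most $\Delta=\lceil K\log k\rceil$ edges, itself included.

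Mark the edges independently with probability $1/(2\Delta)$. An edge is *active* if it is marked and no other conflicting edge is marked. Each edge is active with probability between $1/(4\Delta)$ and $1/(2\Delta)$, and the active edges form a matching $A$. Alice's loss is

$$f_A(\theta)=\tfrac12\|\theta\|^2+\sum_{e\in A}W_e(\theta).$$

The active bumps have disjoint supports, so these profiles are admissible with $R=7$. The minimizer of $f_A+g_v$ is within $42/k$ of $z_v$. By (4), both ends of an active edge $e$ give the same minimizer $\theta_e$.

**Lemma A.1** (Leakage on the hard distribution). *Draw $A$ as above, and Bob's vertex independently from $\beta$. Suppose Alice's output is within $10^{-3}$ of $\theta^*$ with overall probability at least $0.97$, and that $C\le cN/\Delta^2$. Then*

$$\mathbb E\sum_{uv\in A}\tau_A(u,v)\ \ge\ cN/\Delta .$$

*Proof.* Two independent vertices have heights within $0.01$ of each other with probability at most $0.03$. Otherwise, their minimizers are more than $2\cdot10^{-3}$ apart. By (1), the average of $\tau_A(b,b')$ is at least $0.9$. Lemma 3.1(2) gives $\mathbb E\,\mathcal V(\psi)\ge1/5$, and hence $\mathbb P[\mathcal V(\psi)\ge1/10]\ge1/10$.

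For $e=uv$, let $X_e=\mathbf 1\{e\in A\}\,|\psi(u)-\psi(v)|$, and let $X=\sum_eX_e$. First consider a deterministic $\psi$ with $\mathcal V(\psi)\ge1/10$. By (3), $\mathbb EX\ge\mu:=c_1N/\Delta$ for an absolute $c_1>0$.

Finner's inequality [13] concerns nonnegative functions $Y_e$ of independent variables, where each variable is used by at most $\Delta$ of the functions. It states that $\mathbb E\prod_eY_e\le\prod_e(\mathbb EY_e^\Delta)^{1/\Delta}$. We apply it to the marks, and use $e^{-x}\le1-x/2$ on $[0,1]$:

$$\mathbb Ee^{-X/\Delta}\le\prod_e\big(\mathbb Ee^{-X_e}\big)^{1/\Delta}\le e^{-\mu/(2\Delta)} .$$

Thus $\mathbb P[X\le\mu/4]\le e^{-\mu/(4\Delta)}$.

Now return to the random $\psi$ produced by the protocol. By Lemma 3.1(3),

$$\mathbb P\big[\mathcal V(\psi)\ge\tfrac1{10},\ X\le\tfrac\mu4\big]\le2^Ce^{-c_1N/(4\Delta^2)}\le\tfrac1{20}.$$

The last step uses the bound on $C$, and the fact that $N/\Delta^2$ is large when $k_0$ is. It follows that $\mathbb EX\ge\mu/80$. On the other hand, Lemma 3.1(1) gives $\mathbb EX\le\frac12\mathbb E\sum_{uv\in A}\tau_A(u,v)$. □

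### A.2 Proof of Theorem 4.1 and Corollary 4.1

*Proof.* Rescale to $R=7$. Privacy gives $\tau_A(u,v)\le\delta$ on active edges, and $\mathbb E|A|\le DNk/(2\Delta)$. If $C\le cN/\Delta^2$, Lemma A.1 therefore implies $\delta\ge c_2/k$ for an absolute $c_2\in(0,1)$.

Choose $k=\lfloor c_2/(2\delta)\rfloor$, which is at least $k_0$ when $\delta$ is small. Then $\delta<c_2/k$, so $C>cN/\Delta^2$. Substituting the values of $N$ and $\Delta$ proves the theorem.

For the corollary, let the coordinator play Bob. A query point lies in at most $\Delta$ of the balls, since the corresponding edges pairwise conflict. Alice answers by saying which of them is active, if any. This takes $\lceil\log_2(\Delta+1)\rceil$ bits, and determines the value and gradient of $f_A$ at that point. Given $A$, her view is a function of the queries and the announced model. The argument above then applies with $C=Q\lceil\log_2(\Delta+1)\rceil$. □

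### A.3 Proof of Theorem 4.2

*Proof.* Fix $k$ to be an absolute constant, large enough that in every dimension $d_0\ge2$ the bound on $C$ in Lemma A.1 holds whenever $C\le2^{d_0}$. Take $d_0=\lceil\log_2C\rceil$.

**Step 1: One block.** Consider a protocol in dimension $d_0$ that satisfies the hypotheses of Lemma A.1. Let $b$ be Bob's vertex and $V$ be Alice's view. Write $P_{A,v}$ for the law of $V$ on $(A,v)$, and $\bar P_{A,v}$ for its conditional law given $A$ and the minimizer of $f_A+g_v$. Then

$$I(b;V\mid A,\theta^*)=\mathbb E\sum_v\beta(v)\,KL(P_{A,v}\,\|\,\bar P_{A,v}).$$

The two ends of an active edge $uv$ have the same $\bar P$. By Pinsker's inequality and the triangle inequality, their two divergences sum to at least $\tau_A(u,v)^2$. The active edges are disjoint, there are at most $KN$ of them, and $\beta(v)\ge c/N$. By Cauchy–Schwarz and Lemma A.1,

$$I(b;V\mid A,\theta^*)\ge\frac cN\,\mathbb E\sum_{uv\in A}\tau_A(u,v)^2\ge c .\tag{5}$$

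**Step 2: Many blocks.** Put independent copies $(A_j,b_j)$ of the hard distribution on $J=\lfloor d/d_0\rfloor$ disjoint blocks of coordinates. Add the squares of the remaining coordinates to Bob's loss. The profile is admissible with $R=7\sqrt J$.

If the output is within $10^{-5}R$ of $\theta^*$, at most a fraction $0.005$ of the blocks have error above $10^{-3}$. The average failure probability of a block is thus at most $0.015$. At least half of the blocks therefore fail with probability at most $0.03$.

For such a block $j$, regard $A_{-j}$ as Alice's randomness and $b_{-j}$ as Bob's. This gives a protocol in dimension $d_0$ with the same upload, to which (5) applies. Since $(A_{-j},\theta^*_{-j})$ is independent of block $j$,

$$I(b_j;V\mid A,\theta^*)=I(b_j;V,A_{-j},\theta^*_{-j}\mid A_j,\theta_j^*)\ge I(b_j;V,A_{-j}\mid A_j,\theta^*_j)\ge c .$$

The $b_j$ are independent given $(A,\theta^*)$. Hence $I(b;V\mid A,\theta^*)\ge\sum_jI(b_j;V\mid A,\theta^*)\ge cJ/2$. The view depends on $b$ only through Bob's loss, which gives the theorem. □

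### A.4 Proof of Theorem 4.3

*Proof.* Any $d$ consecutive steps multiply the longest side by at most $2/3$, so there are at most $J$ steps. Consider a step at which the box contains $\theta^*$, and let $\bar\theta$ minimize $F$ on the hyperplane.

Comparing $\bar\theta$ with the projection of $\theta^*$ on the hyperplane gives

$$\tfrac12\|\bar\theta-\theta^*\|^2\le F(\bar\theta)-F(\theta^*)\le5\ell^2 .$$

So $\bar\theta$ lies in the ball covered by the net. Moreover $\nabla F(\bar\theta)=\lambda e_j$ for some $\lambda$, and strong convexity gives

$$\lambda(t-\theta_j^*)=\langle\nabla F(\bar\theta),\bar\theta-\theta^*\rangle\ge(t-\theta_j^*)^2 .$$

At the net point closest to $\bar\theta$, the tangential part of $G$ has norm at most $11h$. The tangential part of $\nabla F(\hat y)$ therefore has norm at most $12h$. By strong convexity on the hyperplane, $\|\hat y-\bar\theta\|\le12h$, and so $|G_j(\hat y)-\lambda|\le121h$.

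The revealed bit thus equals $\mathbf 1\{t>\theta_j^*\}$, unless $|t-\theta_j^*|\le121h$. This has probability at most $726h/\ell\le\delta/(2J)$.

With probability at least $1-\delta/2$, all thresholds and bits consequently coincide with those of an exact bisection, whose law depends only on $\theta^*$. This proves accuracy. By Theorem 2.1, the view of node $i$ can be sampled from $f_i$, the thresholds and the bits. It is therefore within $\delta/2$ of a law that depends only on $(f_i,\theta^*)$, which proves privacy.

Each net has at most $(15\sqrt d\,\ell/h)^{d-1}\le(K\sqrt dJ/\delta)^{d-1}$ points. All numbers have $O(\log(ndR/\alpha\delta))$ bits. The circuit adds the gradients and scans the net once, which gives the communication bound. □

### A.5 Proof of Theorem 5.1

*Proof.* Let $\mathcal M$ be the set of symmetric matrices with $\|M-I/4\|_F\le1/8$. Below, a random $M$ is always uniform on $\mathcal M$. Bob's input is a pair $b=(M,z)\in\mathcal M\times B(200r)$, with loss $\frac12(\theta-z)^\top M^{-1}(\theta-z)$. These profiles are admissible. The minimizer solves $T_{f,M}(\theta)=z$, where

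$$T_{f,M}(\theta)=\theta+M\nabla f(\theta).$$

The map $M\nabla f$ is $\frac38$-Lipschitz, so $T_{f,M}$ is a diffeomorphism with $\frac85$-Lipschitz inverse. In particular, the minimizer is within $3/5$ of $z$. The eigenvalues of $M\nabla^2f$ are nonnegative and sum to at most $3/8$. The Jacobian determinant of $T_{f,M}$ therefore lies in $[1,e^{3/8}]$.

**Step 1: Apply Lemma 3.1.** Draw $f$ uniformly from $\mathcal A$. Let $\beta$ be the law of $(M,y_0)$ with weight $0.99$, mixed with the uniform law on $\mathcal M\times B(200r)$ with weight $0.01$. The second part ensures that $\beta$-null sets are Lebesgue-null. Define

$$\chi_f(\theta)=\mathbb E_M\,\psi(M,T_{f,M}\theta),\qquad D_f(\theta,M)=|\psi(M,T_{f,M}\theta)-\chi_f(\theta)| .$$

For fixed $\theta$, all the inputs $(M,T_{f,M}\theta)$ give the same minimizer $\theta$. By privacy and Lemma 3.1(1),

$$\mathbb E[D_f(\theta,M)\mid f]\le\delta/2\quad\text{for almost all }(\theta,M)\in B(150r)\times\mathcal M.\tag{6}$$

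From now on, the test path is drawn independently of everything else.

**Step 2: The function $\chi_f$ is not constant.** We have $\mathbb P[\|y_0-y_1\|\le2\alpha+2]\le0.05^d$. By (1), the average of $\tau_f$ is at least $0.9$. Lemma 3.1(2) then gives $\mathbb E|\psi(b)-\psi(b')|\ge1/5$ for independent $b,b'\sim\beta$.

Let $\theta_0,\theta_1$ be the minimizers for two independent inputs distributed as $(M,y_0)$. Discarding the uniform part of $\beta$ and using (6), we get

$$\mathbb E|\chi_f(\theta_0)-\chi_f(\theta_1)|\ge0.18-\delta\ge0.17 .$$

Given $\gamma_0$, the point $y_0$ is uniform on a ball of radius $r$. The corresponding minimizer leaves this ball with probability at most $d/r=0.01$. Inside the ball, its density is at most $e^{3/8}$ times that of $y_0$. Hence

$$\mathbb E|\chi_f(y_0)-\chi_f(y_1)|\ge e^{-3/4}(0.17-0.02)\ge0.07 .\tag{7}$$

**Step 3: A second loss.** Let $\tilde f$ be a conditionally independent copy of $f$ given $\psi$. Then (6) also holds for $\tilde f$. Since $\tilde f$ is sampled from $\psi$ alone, Lemma 3.1(3) gives

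$$\mathbb P[\tilde f=f]\le2^C/|\mathcal A| .\tag{8}$$

Put $\vartheta(y,M)=T_{\tilde f,M}^{-1}T_{f,M}\,y$. For $y\in B(101r)$ we have

$$\|\vartheta(y,M)-y\|\le\tfrac35\|\nabla f(y)-\nabla\tilde f(y)\|\le2 .\tag{9}$$

The same input of Bob has minimizer $y$ with $f$, and $\vartheta(y,M)$ with $\tilde f$. Therefore

$$e(y):=\mathbb E_M|\chi_f(y)-\chi_{\tilde f}(\vartheta(y,M))|\le\mathbb E_M\big[D_f(y,M)+D_{\tilde f}(\vartheta(y,M),M)\big].$$

Let $y$ be uniform on a fixed ball of radius $\varrho\ge r/2$ inside $B(101r)$. By (9) and the Jacobian bounds, the law of $\vartheta(y,M)$ is at most $e^{3/8}(1+2/\varrho)^d\le2$ times the uniform law on the concentric ball of radius $\varrho+2$. This dominating law does not depend on $f$, $\tilde f$ or $M$. So (6) gives $\mathbb E\,e(y)\le2\delta$.

The law of each $y_t$ is a mixture of such uniform laws: condition on $\gamma$ and on the $\xi_i$ with the smaller coefficient. Thus

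$$\mathbb E\,e(y_t)\le2\delta\quad\text{for every }t.\tag{10}$$

**Step 4: Short moves.** We claim that if $\omega:=\|\nabla f(y)-\nabla\tilde f(y)\|\ge\rho$ and $\|y-y'\|\le c\rho/d^2$, then

$$|\chi_f(y)-\chi_f(y')|\le2\big(e(y)+e(y')\big).\tag{11}$$

It suffices to show that the laws of $\vartheta(y,M)$ and $\vartheta(y',M)$ have a common part of mass at least $1/2$. Integrating the triangle inequality through $\chi_{\tilde f}$ over this common part then gives (11).

Write $\vartheta=\vartheta(y,M)$ and $s=\|y-y'\|/\omega\le c/d^2$. By definition,

$$\vartheta-y=M\big(\nabla f(y)-\nabla\tilde f(\vartheta)\big).$$

By (9), the vector in parentheses has norm between $\frac25\omega$ and $\frac85\omega$. Subtracting this identity for two matrices shows that $M\mapsto\vartheta$ is $3\omega$-Lipschitz. Define

$$u=\frac{\nabla f(y')-\nabla\tilde f(\vartheta)}\omega,\qquad v=\frac{\vartheta-y'}\omega-Mu=\frac{y-y'+M(\nabla f(y)-\nabla f(y'))}\omega .$$

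As functions of $M$, the vector $u$ has norm in $[\frac14,2]$ and is 3-Lipschitz. The vector $v$ has norm at most $2s$ and is $s$-Lipschitz. Consider Powell's symmetric update [21],

$$\Gamma(M)=\frac{vu^\top+uv^\top}{\|u\|^2}-\frac{\langle u,v\rangle\,uu^\top}{\|u\|^4}.$$

In Frobenius norm, $\Gamma$ is bounded by $Ks$ and is $Ks$-Lipschitz. It satisfies $\Gamma u=v$. Hence $M'=M+\Gamma(M)$ satisfies $\vartheta-y'=M'(\nabla f(y')-\nabla\tilde f(\vartheta))$. Whenever $M'\in\mathcal M$, this means that $\vartheta(y',M')=\vartheta(y,M)$.

The ball $\mathcal M$ has dimension at most $d^2$. The map $M\mapsto M'$ is injective, and the density of $M'$ is at most $(1-Ks)^{-d^2}$ times the uniform density. Also, $M'\in\mathcal M$ with probability at least $(1-8Ks)^{d^2}$. For $c$ small enough, the laws of $M$ and $M'$ therefore have a common part of mass at least $1/2$. Its image under $\vartheta(y',\cdot)$ is the common part we needed.

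**Step 5: Follow the path.** Split the test path into $k=\lceil Kd^3/\rho\rceil$ steps, each of length at most $c\rho/d^2$. If the two gradients are $\rho$ apart along the whole path, summing (11) gives

$$|\chi_f(y_0)-\chi_f(y_1)|\le4\sum_{j=0}^ke(y_{j/k}).$$

By separation, this condition fails with probability at most $\mathbb P[\tilde f=f]+0.01$. Combining (7) and (10),

$$0.07\le\mathbb P[\tilde f=f]+0.01+8(k+1)\delta .$$

For $\delta\le c\rho/d^3$, the last term is at most $0.01$. So $\mathbb P[\tilde f=f]\ge1/20$, and (8) gives $2^C\ge|\mathcal A|/20$. □

### A.6 Proof of Corollary 5.1

*Proof.* Rescale to $R=2000r$. Let $s=1/(400dr)$ and let $Q\ge1$ be an integer. Consider the losses

$$f_S(\theta)=\tfrac12\theta^\top(sdI+S)\theta,$$

where $S$ is symmetric, has zero diagonal, and has its other entries in $\frac sQ\{0,\dots,Q-1\}$. There are $Q^{\binom d2}$ of them. Their Hessians are diagonally dominant, with norm at most $2sd$ and trace $sd^2$. They therefore satisfy the regularity assumptions of Theorem 5.1.

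If $S\ne S'$, then $S-S'$ has a $2\times2$ submatrix with zero diagonal whose singular values are both at least $s/Q$. The second singular value of $S-S'$ is then at least $s/Q$. So $\|(S-S')y\|\ge\frac sQ\|Py\|$, where $P$ is the orthogonal projection on some plane.

Take the test path with $\gamma=0$. The projection on a plane of the uniform law on a ball of radius $\varrho$ has density at most $d/(2\pi\varrho^2)$. Hence $\mathbb P[\|Py_t\|\le2\eta r]\le8d\eta^2$ for each $t$ and each $\eta\in(0,1)$. The path has length at most $2r$, so a union bound over at most $2/\eta$ times gives

$$\mathbb P\big[\min_t\|Py_t\|\le\eta r\big]\le16d\eta .$$

With $\eta=1/(1600d)$, the family is $\rho$-separated for $\rho=s\eta r/Q=c/(d^2Q)$. Theorem 5.1 applies with $Q=\lfloor c/(d^5\delta)\rfloor$. □

### A.7 Proof of Corollary 5.2

*Proof.* Split the coordinates into two blocks of dimension $d/2$. In $\mathbb R^{d/2}$, fix a unit vector $e$. Since $K\le m\le2^{cd}$, there are unit vectors $u_1,\dots,u_{m/2}$ orthogonal to $e$ with pairwise inner products at most $1/4$.

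Let $\eta=Kmd^3\delta$. Let $\Sigma$ be an $\eta$-separated subset of the ball of radius $0.01$, with $|\Sigma|\ge(0.01/\eta)^{d/2}$. The greedy construction gives a code in $\Sigma^{m/2}$ with relative distance at least $0.995$ and at least $|\Sigma|^{m/400}2^{-m/2}$ words.

For a codeword $\zeta$, define the features $x_j=\frac12u_j-\frac14e+\zeta_j$, which have norm at most 1. Use each feature once in each block, with label $-1$. The average logistic loss is

$$f_\zeta(\theta^1,\theta^2)=U(\theta^1)+U(\theta^2),\qquad U(y)=\frac1m\sum_{j=1}^{m/2}\log\big(1+e^{\langle x_j,y\rangle}\big).$$

It satisfies $\|\nabla f_\zeta\|\le1$ and $\operatorname{tr}\nabla^2f_\zeta\le1/4$.

Put $t_j=40r(e+u_j)$. If $\|y-t_j\|\le r$, then $\langle x_j,y\rangle\ge3r$, while $\langle x_l,y\rangle\le-3r$ for all $l\ne j$. Thus

$$\|\nabla U(y)-x_j/m\|\le e^{-3r}.$$

If two codewords differ at position $j$, their gradients at such a point differ by at least $\eta/m-2e^{-3r}$. This is at least $\eta/(2m)$, because $\delta\ge2^{-d}$.

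Draw four independent uniform indices $i,j,i',j'$. Let $\gamma$ go along straight lines from $(t_i,t_j)$ to $(t_{i'},t_j)$, and then to $(t_{i'},t_{j'})$, spending half of the time on each leg. This defines a test path. At every time, one block of $y_t$ is within $r$ of $t_j$ or of $t_{i'}$. Two distinct codewords differ at both $j$ and $i'$ with probability at least $0.99$. The family is therefore $\rho$-separated with $\rho=\eta/(2m)$.

For $K$ large enough in the definition of $\eta$, we have $\delta\le c\rho/d^3$. Theorem 5.1 gives

$$C\ge\frac{md}{800}\log_2\frac{0.01}\eta-\frac m2-5 .$$

Finally, $\delta\le(md^3)^{-2}$ implies $\eta\le K\sqrt\delta$. The right side is then at least $c\,md\log(1/\delta)$ once $m$ exceeds an absolute constant. □
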